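# Solving the Convex Ordered Set Problem on Any Partial Order by Single-Variable Minimizations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ahuja and Orlin observe that a separable convex function of $n$ totally ordered variables can be minimized with $2n-1$ *calls*, where a call returns the best common value for a set of variables. We ask whether calls alone, with no access to costs or derivatives, can solve the problem efficiently on an arbitrary partial order. We show that they can. We give a randomized polynomial-time algorithm that always finds an exact solution and makes $O(n^2\log^4 n)$ calls in expectation. It only compares the answers to its calls, and it computes the isotonic regression for every Cauchy mean value function, whether or not that function comes from costs. For convex costs we prove two further results. Polynomially many calls suffice even when they are restricted to order-convex sets. If calls may weight the costs and the variables range over $U$ consecutive integers, then $O(n\log^2 n\log U)$ calls suffice, which is optimal for deterministic algorithms up to the logarithmic factors.

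## 1. INTRODUCTION

Let $G=(N,A)$ be an acyclic directed graph with $n\ge2$ nodes and $m$ arcs. We consider the *convex ordered set problem* on $G$:

$$\text{Minimize } \sum_{j\in N} C_j(x_j) \tag{1a}$$

subject to

$$x_i\le x_j \text{ for } (i,j)\in A,\qquad l\le x_j\le u \text{ for } j\in N, \tag{1b}$$

where each $C_j:\mathbb R\to\mathbb R$ is convex. In the *integer version*, $l<u$ and all $x_j$ are integers, and we let $U=u-l+1$.

For a nonempty set $S\subseteq N$, let

$$\theta(S)=\text{the smallest minimizer of } \sum_{j\in S}C_j(\theta) \text{ over } [l,u], \tag{2}$$

taken over the integers in the integer version. We refer to one evaluation of $\theta$ as a *call*.

When $G$ is a path, the generic algorithm of Ahuja and Orlin [1998] solves (1) with at most $2n-1$ calls. It is a form of the pool adjacent violators algorithm (Ayer et al. [1955]; see also Best, Chakravarti and Ubhaya [2000]). It never sees a cost or a derivative. Its correctness rests on the *Cauchy mean value property*:

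$$\min\{\theta(S),\theta(T)\}\le\theta(S\cup T)\le\max\{\theta(S),\theta(T)\}\quad\text{for disjoint nonempty } S,T. \tag{3}$$

We ask whether this reduction depends on the order being total. *Can problem (1) be solved on every partial order with polynomially many calls and no other information about the costs?*

For rooted trees, the minimum violator algorithm of Thompson [1962] does so. For general orders, earlier exact methods fall into two groups. The max-min formula and the minimum lower sets algorithm use only $\theta$ and remain valid under (3) (Robertson and Wright [1980]), but they may examine exponentially many sets. The methods of Hochbaum and Queyranne [2003] and Luss and Rosset [2014] are efficient, but they solve cut problems whose data are derivatives of the costs. Calls do not supply these numbers. When $U=2$, for example, a call returns a single bit. We know of no earlier polynomial bound for general orders in terms of calls alone.

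We answer the question affirmatively. Figure 1 lists our bounds. A set is *order-convex* if it contains every node lying between two of its members. A *weighted call* minimizes a nonnegative integer combination of the costs.

| Order | Function $\theta$ | Calls allowed | Earlier bound | Our bound |
|---|---|---|---|---|
| Path or in-tree | Satisfies (3) | Any set | $2n-1$ | $2n-1$ |
| Any | Satisfies (3) | Any set | Exponential | $O(n^2\log^4 n)$ expected |
| Any | Convex costs | Order-convex sets | Exponential | Polynomial |
| Any | Convex costs, integer version | Weighted | – | $O(n\log^2 n\log U)$ |

**Figure 1. Number of calls made by algorithms that have no other access to the costs.**

All of our algorithms run in polynomial time apart from the calls. We do not claim faster running times when derivatives are available. We also do not know whether a subquadratic number of unweighted calls suffices.

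We use several ideas from network optimization. The forests and labels of Section 5 are adapted from the closure algorithm of Lerchs and Grossmann [1965] and its polynomial variants due to Hochbaum [2001, 2008], which work with numerical node weights. We show that (3) can take the place of those weights. The random tie-breaking follows Cheriyan and Hagerup [1995]. Section 6 combines the dynamic trees of Sleator and Tarjan [1983] with the kinetic tournaments of Basch, Guibas and Hershberger [1999].

## 2. APPLICATIONS

### 2.1 Order Restricted Estimation

Suppose that each node carries observations and $\theta(S)$ is a location estimate computed from the pooled observations of $S$. Weighted means, lower quantiles and weighted minimax centers all satisfy (3). Our algorithm turns any routine for such an estimate into a routine for its order restricted version.

Property (3) is much more general than (2). Fix a node $s$ and let $k=\lfloor n/2\rfloor$. Set $\theta(S)=1$ if $s\notin S$ or $|S|>k$. Set $\theta(S)=0$ if $s\in S$ and $|S|<k$. Give the remaining sets arbitrary values in $\{0,1\}$. Each of these doubly exponentially many functions satisfies (3). Only $2^{O(n^2)}$ of them arise from convex costs, since those that do are linear threshold functions (see (4) below).

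### 2.2 Project Selection with Undisclosed Profits

Suppose that project $j$ has profit $w_j$, and that an arc $(i,j)$ means that project $i$ requires project $j$. Finding a most profitable feasible selection is problem (1) with $l=0$, $u=1$ and $C_j(x)=-w_jx$. A call asks whether a given bundle has positive total profit. Our result shows that an expected $O(n^2\log^4n)$ such yes-or-no questions determine an optimal selection, for arbitrary real profits.

## 3. PRELIMINARIES

### Assumptions

Sections 4 through 6 use only the following assumptions, except where costs are mentioned explicitly.

**Assumption 1.** The real-valued set function $\theta$ satisfies (3).

**Assumption 2.** The algorithm knows $G$, obtains values of $\theta$ by calls, and can compare two such values in $O(1)$ time.

The function (2) satisfies Assumption 1. Indeed, the cost sums of $S$ and $T$ both decrease strictly up to the smaller of $\theta(S)$ and $\theta(T)$, and both are nondecreasing beyond the larger. The integer version needs no separate treatment. It amounts to replacing each $C_j$ by its piecewise linear interpolation at the integers, after which every $\theta(S)$ is an integer.

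### Lower and Upper Subsets

We write $i\prec j$ if $G$ has a directed path from $i$ to $j\ne i$. A set $S\subseteq Q$ is a *lower subset* of $Q$ if $j\in S$, $i\in Q$ and $i\prec j$ imply $i\in S$. *Upper subsets* are defined symmetrically.

### High and Low Sets

Given a threshold $t$, a nonempty set $S$ is *high* if $\theta(S)\ge t$, and *low* otherwise. Assumption 1 gives the following property.

**Property 1.** *A disjoint union of high sets is high, and a disjoint union of low sets is low.*

We say that $Q$ *floats* if all its nonempty lower subsets are high, and that it *sinks* if all its nonempty upper subsets are low.

## 4. PROPERTIES OF OPTIMAL SOLUTIONS

We call $x$ a *$\theta$-regression* if $x_i\le x_j$ for every arc $(i,j)$, and every nonempty level set $Z=\{j:x_j=t\}$ satisfies the following *optimality conditions*:

(i) $\theta(S)\ge t$ for every nonempty lower subset $S$ of $Z$;

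(ii) $\theta(S)\le t$ for every nonempty upper subset $S$ of $Z$.

In particular, $t=\theta(Z)$. The results of this section are standard, and we include their short proofs.

**Theorem 1.** *If $\theta$ is given by (2), then a $\theta$-regression is an optimal solution of (1).*

**Proof.** Let $y$ be feasible and let $Z$ be a level set of the regression, with value $t$. Writing $C_j'$ for the right derivative, we have

$$\sum_{j\in Z}\big(C_j(y_j)-C_j(t)\big)=\int_t^u\sum_{j\in Z:\,y_j>s}C_j'(s)\,ds-\int_l^t\sum_{j\in Z:\,y_j\le s}C_j'(s)\,ds .$$

The first inner sum ranges over an upper subset of $Z$, so it is nonnegative by (ii). The second ranges over a lower subset, so it is nonpositive by (i). Summing over the level sets completes the proof. ■

**Lemma 1.** *Let $x$ be a $\theta$-regression and let $t$ be any threshold. Then $X=\{j:x_j\ge t\}$ is the only upper subset of $N$ that floats and whose complement sinks.*

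**Proof.** A lower subset of $X$ is a disjoint union of lower subsets of level sets. Hence $X$ floats, by (i) and Property 1. Similarly, $N\setminus X$ sinks. Suppose that $Y$ has the same properties. Then $X\setminus Y$ is a lower subset of $X$ and an upper subset of $N\setminus Y$. It cannot be both high and low, so it is empty. By symmetry, $X=Y$. ■

Thus there is at most one $\theta$-regression. It agrees with the max-min formula $x_j=\max_Y\min_L\theta(Y\cap L)$, where $Y$ and $L$ range over the upper and lower subsets of $N$ containing $j$. To see this, take $Y=\{i:x_i\ge x_j\}$ for one inequality and $L=\{i:x_i\le x_j\}$ for the other.

## 5. THE GENERIC ALGORITHM

On a general order, two sets that have been pooled may have to be separated later. Our algorithm therefore remembers the arcs along which it pooled them.

The algorithm maintains the set $R$ of unassigned nodes, a rooted spanning forest $F$ of $R$ made of arcs of $G$, integer labels $d(j)$, and a threshold $t$. The *branch* $B(v)$ consists of $v$ and its descendants. A node $v$ is *blocked* if the forest arc joining it to its parent is directed from $v$ to the parent. Every other node, including each root, is *free*. A *free branch* is the branch of a free node.

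```
algorithm pool and reattach;
begin
  R := N;  F := the forest with no arcs;  d := 0;  t := ∞;
  while R is nonempty do
  begin
    if no free branch is high then
      t := max{θ(B) : B is a free branch};
    select an inclusion-minimal high free branch B = B(v);
    detach v from its parent, if it has one;
    if no arc of G leads from B to R − B then
      set x(h) := t for all h in B, and delete B from R and F
    else
    begin
      select an arc (i, j) from B to R − B with d(j) minimum;
      reroot B at i and make j the parent of i;
      for each h in B do d(h) := max{d(h), d(j) + 1};
    end;
  end;
end;
```

**Figure 2. The generic algorithm.**

As an illustration, take the arcs $(1,3),(2,3),(2,4)$ and the costs $(x_j-a_j)^2$ with $a=(6,9,5,0)$. Figure 3 shows a run. Nodes 2 and 3 are pooled first and separated later.

| Iteration | $t$ | $B$ | Action |
|---|---|---|---|
| 1 | 9 | {2} | Attach by (2,3) |
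| 2 | 7 | {2,3} | Reroot at 2 and attach by (2,4) |
| 3 | 6 | {1} | Attach by (1,3) |
| 4 | 5.5 | {1,3} | Detach and set $x_1=x_3=5.5$ |
| 5 | 4.5 | {2,4} | Set $x_2=x_4=4.5$ |

**Figure 3. A run of the generic algorithm.**

### Correctness

We say that a nonempty set is *lower in a forest* if no arc of that forest enters it.

**Lemma 2.** *In every iteration:*

*(a) before $B$ is detached, each set that is lower in $F$ and contains no root is high;*

*(b) each subset of $B$ that is lower in the subtree on $B$ is high. In particular, $B$ floats.*

**Proof.** We first derive (b) from (a). Let $S$ be lower in the subtree on $B=B(v)$. Its connected components in that subtree are also lower, so by Property 1 we may assume that $S$ is connected.

If $v\notin S$, then $S$ is lower in $F$ and contains no root, and (a) applies. If $v\in S$, then $B\setminus S$ is a disjoint union of branches $B(c)$ whose top nodes $c$ have parents in $S$. No arc of the subtree enters $S$, so each such $c$ is free. By the minimality of $B$, each $B(c)$ is low. Since $B$ is high, $S$ is high.

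We prove (a) by induction. Initially all nodes are roots, and lowering $t$ preserves (a). The arc removed when $B$ is detached points into $B$. Hence a set that is lower in the remaining forest on $R\setminus B$ was already lower in $F$, and (a) holds for the remaining forest.

Now suppose that $B$ is reattached, and let $S$ be lower in the new forest and contain no root. Then $S\setminus B$ is empty or high by the preceding paragraph, and $S\cap B$ is empty or high by (b). So $S$ is high. ■

**Lemma 3.** *Immediately after $t$ is lowered, every nonempty upper subset $S$ of $R$ satisfies $\theta(S)\le t$.*

**Proof.** By (3), it suffices to prove the inequality for a connected component $K$ of $S$ in $F$. No forest arc leaves $K$. Hence the top node $v$ of $K$ is free, and $B(v)\setminus K$ is a disjoint union of branches of blocked nodes. Each of these branches is lower in $F$ and contains no root. By Lemma 2(a), applied before the threshold was lowered, its value exceeds the new $t$. If $\theta(K)>t$, then (3) gives $\theta(B(v))>t$, contrary to the choice of $t$. ■

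Each deleted set is an upper subset of the current $R$, and $t$ never increases. So the output satisfies the order constraints.

Let $Z$ be the level set with value $t$. It is a disjoint union of deleted sets, each of which floats. Property 1 therefore gives condition (i). Also, $Z$ is an upper subset of the set $R$ at the moment the threshold became $t$. Lemma 3 therefore gives condition (ii). Thus the output is the $\theta$-regression, provided that the algorithm terminates.

### The Number of Iterations

**Lemma 4.** *Between iterations, the labels satisfy:*

*(a) $d(g)\le d(h)+1$ for every arc $(g,h)$ within $R$;*

*(b) $d(p)\le d(c)\le d(p)+1$ whenever $c$ is a child of $p$;*

*(c) every root has label 0.*

*Moreover, an iteration that selects $(i,j)$ gives the label $d(j)+1$ to every node on the tree path from $v$ to $i$.*

**Proof.** The conditions hold initially and survive deletions. Consider a reattachment, and let $k=d(j)+1$. By (a) and (b), the old labels on the path from $v$ to $i$ are at most $k$, so all become $k$. Rerooting reverses the parent relation only on this path. The map $d\mapsto\max\{d,k\}$ preserves (a) within $B$ and preserves (b) on the other edges of $B$. The new edge satisfies (b).

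Arcs entering $B$ still satisfy (a), because labels only increase. Arcs leaving $B$ still satisfy it, because their heads have label at least $k-1$. No new root is created. ■

By (b) and (c), no label exceeds $n-1$.

**Lemma 5.** *An arc $(i,j)$ is selected at most once for each value of $d(j)$.*

**Proof.** After the selection, $i$ is a blocked child of $j$ and $d(i)=d(j)+1$. The arc must leave the forest before it can be selected again. Only free nodes are detached, so the arc must first lie on a rerooting path. By Lemma 4, its ends then have equal labels. Hence $d(j)$ has increased. ■

It follows that there are at most $m(n-1)$ reattachments. There are at most $n$ deletions.

We can remove the dependence on $m$ by breaking ties at random. At the start, each node $i$ independently puts its *successors*, the heads of its outgoing arcs, into a uniformly random list. To select an arc, we first choose the tail $i$ of any eligible arc. We then take the first successor $j$ in the list of $i$ for which $(i,j)$ is eligible.

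**Lemma 6.** *With this rule, the expected number of reattachments is at most $2n^2\log_2 n$.*

**Proof.** Let $\sigma$ be an ordering of $N$. Call an arc $(i,j)$ a *record* for $\sigma$ if $j$ precedes, in the list of $i$, every successor of $i$ that follows $j$ in $\sigma$. Let $r(\sigma)$ be the number of records.

Fix $k$. The set $L_k=\{h\in R:d(h)\le k\}$ shrinks from $N$ to the empty set. Let $\sigma_k$ order the nodes by the time at which they leave $L_k$, with ties broken arbitrarily.

Suppose that $(i,j)$ is selected with $d(j)=k$, and let $j'$ be a successor of $i$ that follows $j$ in $\sigma_k$. At the end of this iteration $j$ is in $L_k$, and hence so is $j'$. All labels in $B$ now exceed $k$, so $j'\in R\setminus B$, and $(i,j')$ was eligible. Thus $(i,j)$ is a record for $\sigma_k$. By Lemma 5, the total number of reattachments is at most $n\max_\sigma r(\sigma)$.

Now fix $\sigma$. If $i$ has $q$ successors, its arcs are records independently, with probabilities $1,\frac12,\dots,\frac1q$. Since $\prod_{s=1}^q(1+1/s)=q+1\le n$, we have $E[2^{r(\sigma)}]\le n^n$. Jensen's inequality gives

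$$E\big[\max_\sigma r(\sigma)\big]\le\log_2\sum_\sigma E\big[2^{r(\sigma)}\big]\le\log_2(n!\,n^n)\le 2n\log_2n. \quad ■$$

Each iteration needs at most $n$ calls, one for each free branch. Suppose that every node has at most one outgoing arc, as on a path. Then, by induction, every nonroot node is blocked and no rerooting occurs. The only sets evaluated are the $n$ singletons and the at most $n-1$ trees formed by reattachments. We have proved the following result.

**Theorem 2.** *For any $G$ and any $\theta$ satisfying (3), the generic algorithm finds the $\theta$-regression in at most $n(m+1)$ iterations. With random tie-breaking, the expected number of iterations is $O(n^2\log n)$. On a path or an in-tree, it needs at most $2n-1$ calls.*

## 6. AN IMPROVED ALGORITHM

One reattachment can change $\Omega(n)$ branches. We now show how to carry out the same iterations with only $O(\log^3n)$ calls each, on average. The idea is to evaluate the differences between nested branches, which change far less often than the branches do.

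### Contests Along a Path

Consider a path in $F$ from a node (its *bottom*) to an ancestor (its *top*). An edge of the path is *free* if its arc points toward the bottom. We write $B(e)$ for the branch below the edge $e$.

For free edges $e$ below $f$, let $M(e,f)$ be the component that lies between them when both are removed from the tree. Thus $B(f)$ is the disjoint union of $B(e)$ and $M(e,f)$. We say that $f$ *beats* $e$ if $M(e,f)$ is high, and that $e$ beats $f$ otherwise.

**Lemma 7.** *Suppose that the path has a free edge.*

*(a) One free edge, the champion, beats all the others.*

*(b) Some free edge has a high branch if and only if the champion does.*

*(c) If $t$ decreases and the sets $M(e,f)$ are unchanged, the champion can move only toward the top.*

**Proof.** For free edges $e,f,g$ in this order, $M(e,g)$ is the disjoint union of $M(e,f)$ and $M(f,g)$. Property 1 rules out both cyclic outcomes among the three. So the relation is transitive, which proves (a).

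Let $c$ be the champion, and suppose that $B(c)$ is low. If $e$ is below $c$, then $M(e,c)$ is high, so $B(e)$ must be low. If $f$ is above $c$, then $M(c,f)$ is low, so $B(f)$ is low. This proves (b). Finally, a high set $M(e,c)$ stays high as $t$ decreases, which proves (c). ■

### The Data Structure

We use the following result of Sleator and Tarjan [1983]. The nodes of a rooted forest can be kept partitioned into *solid paths*, each running from a node to an ancestor, with these properties.

- Starting from $n$ isolated nodes, any $K$ operations of attaching, detaching and rerooting cause $O(K\log n)$ splits, concatenations and reversals of solid paths.
- An edge is added or removed only between the root of one tree and the bottom of a solid path that reaches the root of the other.
- Rerooting reverses a solid path that reaches the root.

The last two properties imply that $M(e,f)$ does not change as long as $e$ and $f$ stay on a common solid path.

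We store the edges of each solid path as the leaves of a balanced binary tree. Each node of this tree represents a subpath, which we call a *segment*, and its children are the *halves* of the segment. A split or concatenation creates $O(\log n)$ new segments. All other surviving segments keep their halves.

For each segment we keep the champions for both orientations, so a reversal requires no new contest. We also keep a table of all answers received and never repeat a call. After each iteration and each change of $t$, we make sure that the table contains $\theta$ for the following *test sets*:

1. for each segment and orientation, the set $M(e,f)$, where $e$ and $f$ are the champions of the two halves, if both exist;
2. for each solid path, the branch of its champion, if it has one, and the branch of its top node, if that node is free.

Sets of the first kind determine all champions, from the leaves upward. By Lemma 7(b), sets of the second kind tell us which solid paths contain a free node with a high branch.

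Suppose that some solid path contains such a node. Choose one of these paths whose top is deepest. The lowest such node on it has a minimal high free branch. If the champion of the path has a high branch, we find this node by descending the balanced tree. We enter the lower half if it has a champion with a high branch, and the upper half otherwise. This takes $O(\log n)$ calls. In the remaining case, the node is the top of the path.

Suppose instead that no free branch is high. We lower $t$ to the largest table entry $t'<t$. Such an entry exists because each whole tree is a test set. For every threshold in $(t',t]$, all tests have the same outcomes as at $t$. Hence no free branch has value greater than $t'$. We update the tests and repeat until some free branch is high. At that point $t$ is exactly the value chosen by the generic algorithm.

### Counting the Calls

Suppose that there are $K$ iterations. They create $O(K\log^2n)$ segments, each requiring $O(1)$ calls. While $t$ is fixed, the tests of surviving segments do not change. Tests of the second kind change only on solid paths that take part in a split, concatenation or reversal. Thus changes of the forest and searches for branches account for $O(K\log^2n)$ calls.

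It remains to count the calls caused by lowering $t$. Say that a segment *switches* when its champion moves from its lower half to its upper half. By Lemma 7(c), a segment switches at most once in each orientation during its lifetime. If the champion of a segment changes, then that segment or one of its descendants switches. Each switch therefore changes $O(\log n)$ test sets. This accounts for $O(K\log^3n)$ calls.

Adding the $n$ initial calls and applying Theorem 2, we obtain our main result.

**Theorem 3.** *For any $G$ and any $\theta$ satisfying (3), the $\theta$-regression can be found in polynomial time with an expected $O(n^2\log^4n)$ calls, or deterministically with $O(n(m+1)\log^3n)$ calls. In particular, these bounds hold for the real and integer versions of (1).*

## 7. SPECIAL CASES ARISING FROM CONVEX COSTS

In this section, $\theta$ is given by (2). For each threshold $t$ there is then a vector $w$, unknown to the algorithm, such that

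$$S\text{ is high if and only if } w(S)=\sum_{j\in S}w_j>0. \tag{4}$$

For $l<t\le u$, take $w_j=-C_j'(s)$ with $s$ slightly smaller than $t$. For other $t$, all sets are high or all are low, and (4) is trivial.

### Calls on Order-Convex Sets

On a path, the algorithm of Ahuja and Orlin evaluates only intervals. Their counterparts in a partial order are the order-convex sets, but the sets evaluated in Sections 5 and 6 need not be order-convex. We now show that order-convex sets suffice. The first step is a short certificate for the set $X$ of Lemma 1.

**Lemma 8.** *Let $c$ be a rational vector with $c(S)\ne0$ for every nonempty $S$. In polynomial time and without calls, one can find an upper subset $X$ of $N$ and a list of $n$ order-convex sets with the following property. If each listed set $S$ is high exactly when $c(S)>0$, then $X$ floats and $N\setminus X$ sinks.*

**Proof.** Say that $Q$ is *anchored* at $r\in Q$ if its nonempty lower subsets avoiding $r$ are high and its nonempty upper subsets avoiding $r$ are low. Define *$c$-anchored* in the same way, with positive and negative $c$-weight in place of high and low.

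Let $X$ be an upper subset of maximum $c$-weight, found by a minimum cut computation (Picard [1976]). Add to $X$ an artificial node above all its members. The enlarged set is $c$-anchored at this node, and it is anchored there exactly when $X$ floats. Similarly, add to $N\setminus X$ an artificial node below all its members. We split these two sets recursively, until only singletons remain.

Let $Q$ be $c$-anchored at $r$, with $|Q|>1$. Some $v\in Q\setminus\{r\}$ is comparable with $r$, since otherwise $Q\setminus\{r\}$ would be both a lower and an upper subset. Suppose that $v\prec r$; the other case is symmetric. Among the lower subsets of $Q$ that contain $v$ and avoid $r$, let $S$ have minimum $c$-weight. It is found by another minimum cut computation. We put $S$ on the list, and note that $c(S)>0$.

The set $S$ is $c$-anchored at $v$. Its lower subsets are lower subsets of $Q$ avoiding $r$. Removing from $S$ a nonempty upper subset avoiding $v$ leaves another candidate for $S$, so that subset has negative weight.

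The set $Q\setminus S$ is $c$-anchored at $r$. Its upper subsets are upper subsets of $Q$. Adding to $S$ a nonempty lower subset of $Q\setminus S$ avoiding $r$ gives another candidate, so that subset has positive weight.

We continue with $(S,v)$ and $(Q\setminus S,r)$. Each split makes one more node of $N$ an anchor, so we list $n$ sets. They are order-convex, because lower and upper subsets of order-convex sets are order-convex.

Now suppose that every listed set is classified as $c$ predicts. We show, from the singletons upward, that every set in the recursion is anchored. Consider the split above. The set $S$ is high and is anchored at $v$. A lower subset of $S$ containing $v$ has an empty or low complement in $S$, so it is high. Hence $S$ floats.

A lower subset of $Q$ avoiding $r$ therefore meets each of $S$ and $Q\setminus S$ in an empty or high set. An upper subset avoiding $r$ also avoids $v$, so it meets each part in an empty or low set. By Property 1, $Q$ is anchored at $r$. ■

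We search for a suitable $c$ by the ellipsoid method, as Maass and Turán [1994] do when learning a threshold function from counterexamples. Consider the system

$$y(S)\ge1 \text{ for all high } S,\qquad y(S)\le-1 \text{ for all low } S.$$

Perturbing and scaling the vector in (4) shows that it is feasible. Its coefficients are $0$ and $\pm1$, so it has a solution of norm $2^{O(n\log n)}$. Every vector in the ball of radius $1/(2n)$ around this solution classifies all sets correctly.

Let $z$ be the center of the current ellipsoid. Subtract a small rational number from every coordinate to obtain a vector $c$ with the same positive sets as $z$ and no nonempty set of weight zero. We evaluate the $n$ sets of Lemma 8. If all agree with $c$, we have found the set of Lemma 1.

Otherwise some $S$ is high with $z(S)\le0$, or low with $z(S)>0$. The halfspace $y(S)\ge z(S)$, or respectively $y(S)\le z(S)$, then contains the ball. We use it as the next cut. Since the ellipsoids always contain the ball, the method stops after polynomially many steps (Grötschel, Lovász and Schrijver [1988]).

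To find the whole regression $x$, let $t=\theta(N)$. Compute $X=\{j:x_j\ge t\}$ and $X'=\{j:x_j>t\}$. The latter corresponds to a threshold slightly above $t$, for which high means $\theta(S)>t$. Lemma 1 shows that $X\ne\emptyset$ and $X'\ne N$.

Assign $t$ to $X\setminus X'$, and recurse on those of $X'$ and $N\setminus X$ that are nonempty. These are disjoint, order-convex proper subsets. Each is a union of level sets, so the restriction of $x$ to it is its own $\theta$-regression. There are at most $2n-1$ subproblems, which gives the following theorem.

**Theorem 4.** *For convex costs and any $G$, the real and integer versions of (1) can be solved deterministically in polynomial time with polynomially many calls, all on order-convex sets.*

### Weighted Calls

We finally consider the integer version with weighted calls. Such a call returns the smallest integer minimizer in $[l,u]$ of $\sum_j\lambda_jC_j$, for nonnegative integers $\lambda_j$. We use the contraction technique of Tardos [1985] and Orlin [1993].

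Fix an integer $t$ with $l<t\le u$, and let $w_j=C_j(t-1)-C_j(t)$. A weighted call tells us whether $\sum_j\lambda_jw_j>0$. The set $X$ of Lemma 1 is the smallest upper subset of maximum weight. Indeed, for any upper subset $Y$, the difference $w(X\setminus Y)-w(Y\setminus X)$ is nonnegative, and it is positive unless $X\subseteq Y$.

We partition the undecided nodes into *groups*, initially singletons. Each group is known to lie wholly inside or wholly outside $X$. When a group is declared inside, so are all groups reachable from it. When it is declared outside, so are all groups that can reach it. The undecided part of $X$ is then the smallest maximum-weight *closed* set of groups, where closed means that no arc leads from the set to another undecided group.

One call tells whether a new group has positive weight. Let $p$ be the total weight of the positive groups, and let $-q$ be the total weight of the others. If there is no positive group, we declare all groups outside and stop. Otherwise, two calls identify one of the following cases.

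**Case 1.** $p>nq$. The positive groups have average weight greater than $q$. Repeatedly keeping a half with this property finds, in $O(\log n)$ calls, a group of weight greater than $q$. It lies inside $X$, since otherwise adding it and the groups reachable from it would increase the weight.

**Case 2.** $q\ge np$. The same method finds a group of weight at most $-p$. Any set of groups containing it has nonpositive weight, so it lies outside $X$.

**Case 3.** $q/n<p\le nq$. Let $H=9n^5$. Call a group *large* if its absolute weight is at least $\min\{p,q\}/(nH)$, and let $a\ge1$ be the number of large groups.

List the positive groups in any order, and let $s_k$ be the weight of the first $k$. Define $s'_k$ likewise from the absolute weights of the other groups. Tests of the forms $Hs_k-bq>0$ and $bp-Hs'_k>0$ are weighted calls. Binary search on $0\le b\le nH$ therefore finds any one of the numbers $\lceil Hs_k/q\rceil$ or $\lfloor Hs'_k/p\rfloor$ in $O(\log n)$ calls.

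Both sequences are monotone in $k$, and each changes at most once along a run of groups that are not large. A second binary search, on $k$, thus finds both sequences in $O(a\log^2n)$ calls.

Taking differences, we know $w(g)/q$ for positive groups $g$, and $|w(g)|/p$ for the others, to within $1/H$. We also know $p/q$ to within $1/H$. All these ratios are at most $n$. Hence we have estimates $\hat w(g)$ of $w(g)/q$ whose absolute errors sum to at most $\delta=3n^2/H$.

We now solve the maximum closure problem for $\hat w$. By the max-flow min-cut theorem, we obtain a flow $f\ge0$ on the arcs between groups with the following property. If $e(g)=\hat w(g)+\text{inflow}(g)-\text{outflow}(g)$, then the maximum $\hat w$-weight of a closed set is $\sum_g\max\{e(g),0\}$.

Every closed set $Y$ satisfies $\hat w(Y)=e(Y)-f(\text{arcs entering }Y)$. The undecided part $Y$ of $X$ has $\hat w$-weight within $\delta$ of the maximum. Therefore

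$$\sum_{g\notin Y}\max\{e(g),0\}+\sum_{g\in Y}\max\{-e(g),0\}+f(\text{arcs entering }Y)\le\delta .$$

We may thus merge the ends of every arc with flow greater than $\delta$. We may also declare a resulting group inside if it contains an old group with $e(g)>\delta$, and outside if it contains one with $e(g)<-\delta$. The groups that remain undecided have total absolute weight at most

$$(1+n+2m)\,\delta q\le3n^2\delta q=q/n.$$

This completes Case 3.

Cases 1 and 2 occur at most $n$ times in all. The quantity $p+q$ never increases, and Case 3 divides it by at least $n$. A large group has absolute weight at least $(p+q)/((n+1)nH)$, and $p+q$ cannot fall below that weight while the group survives. So each group is large in $O(1)$ occurrences of Case 3. At most $2n-1$ groups are ever formed. Hence we find $X$ with $O(n\log^2n)$ calls.

To find $x$, take $t$ in the middle of the range and recurse on $X$ and its complement with the two halves of the range. A subproblem with one node takes one call. There are $O(\log U)$ levels, and the subproblems on each level are disjoint.

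Conversely, a graph without arcs admits $U^n$ different unique optimal solutions, while a call has only $U$ possible answers. We have established the following result.

**Theorem 5.** *For convex costs and any $G$, the integer version of (1) can be solved deterministically, in time polynomial in $n$ and $\log U$, with $O(n\log^2n\log U)$ weighted calls whose multipliers are at most $9n^6$. Every deterministic algorithm needs at least $n$ weighted calls on some instance with $n$ nodes.*
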